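# Local Updates Accelerate Gradient Tracking for Federated Minimax Optimization: A Tight $\kappa^{2/3}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** `K-GT-Minimax` solves decentralized nonconvex-strongly-concave minimax problems by local descent-ascent steps with gradient tracking. Its known guarantee is $O(\kappa^3p^{-2}\varepsilon^{-2})$ communication rounds, however many local steps are taken. Here $\kappa$ is the condition number and $p$ is the mixing parameter. We show that the true exponent of $\kappa$ is $2/3$. With a new tuning, $K$ local steps divide the number of rounds by nearly $K$, down to $\tilde O(\kappa^{2/3}p^{-4/3}\varepsilon^{-2})$ for Moreau-envelope stationarity. This needs no momentum, outer loop, randomization or similarity between clients. Conversely, even on the complete graph, no constant tuning within a natural range of local stepsizes improves on $\kappa^{2/3}$. Faster tunings let two heterogeneous clients sustain an oscillation forever.

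## 1 Introduction

We study $n$ clients on a network who jointly solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)\equiv\frac1n\sum_{i=1}^n f_i(x,y).\tag{1}$$
Each $f_i$ is smooth, nonconvex in $x$ and strongly concave in $y$ (NC-SC). The goal is a nearly stationary point of $\Phi(x)=\max_y f(x,y)$.

Li [Li24] proposed `K-GT-Minimax` to save communication on (1) through local updates. The analysis there keeps the local stepsizes below $1/(8KL)$. Additional local steps then reduce noise, but they do not change the term $\kappa^3p^{-2}\varepsilon^{-2}$. This leaves the motivating question open: *do local updates save communication on arbitrarily heterogeneous data, and by how much?*

**Related Work.** `K-GT-Minimax` descends from SCAFFOLD [KKM+20] and K-GT [LLKS24]. Dec-FedTrack [GRAP24] is closely related. Other federated or decentralized NC-SC methods use $O(\kappa^2\varepsilon^{-2})$ rounds [YLZL22, CYL24], or $O(\kappa\varepsilon^{-2})$ with a smoothing sequence [SHZS24].

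Local steps are known to help when clients are similar [HTFO21, THS+26]. With randomized communication they also help on strongly convex or strongly monotone problems [MMSR22, ZCSL24]. On one machine the gradient complexity of (1) is $\tilde\Theta(\sqrt\kappa\,\varepsilon^{-2})$, attained by nested methods with momentum [LJJ20, ZYG+21, WZZ+26].

Our proofs borrow several ideas. That descent-ascent needs a stepsize ratio of order $\kappa$ is due to [LFDJ22]. Our comparison of pairs of rounds adapts Zames–Falb multipliers [ZF68] and the transportation formula of [BSS99]. Rotating orbits were used to rule out acceleration of the heavy-ball method in [GTD23].

**Our Contribution.** We determine the dependence of `K-GT-Minimax` on $\kappa$ up to logarithms.

- Theorem 1 proves a nearly linear speedup in $K$ on every connected network, ending at $\kappa^{2/3}$. To our knowledge, no earlier analysis obtains such a speedup on (1) from local updates alone.
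- Theorem 2 proves that $2/3$ is the best exponent. It also shows that $\Omega(\kappa)$ is unavoidable for $K=1$, or with local stepsizes as small as those of [Li24]. The gain therefore comes from the local updates.

Both results stem from one mismatch. The tracking variable is driven by the *endpoint* of a local phase, while the primal step uses the *average* gradient along it. We show that this mismatch is harmless up to $K\approx\kappa^{1/3}$. At faster tunings it can pump energy into the primal-dual rotation.

**Notations.** Stacked vectors $u=(u_1,\dots,u_n)$ carry the inner product $\frac1n\sum_i\langle u_i,u_i'\rangle$, and $n\times n$ matrices act on the client index. With $J=\frac1n\mathbf 1\mathbf 1^\top$, we write $\bar u=Ju$ and $u^\perp=u-\bar u$, and identify $\bar u$ with a single vector. The function $F(x,y)=\frac1n\sum_if_i(x_i,y_i)$ has the stacked local gradients as its gradient. The symbol $\operatorname{avg}_k$ averages over $k=0,\dots,K-1$. The symbols $C$, $\lesssim$ and $\asymp$ involve universal constants.

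## 2 Settings and Main Results

**Assumption 1 (Lower Bound).** $\Phi^*=\inf\Phi>-\infty$.

**Assumption 2 (Smoothness and Strong Concavity).** Each $f_i$ is twice differentiable, $L$-smooth, and $\mu$-strongly concave in $y$. We set $\kappa=L/\mu$.

**Assumption 3 (Mixing).** $W$ is symmetric, doubly stochastic and positive semidefinite, and $\|Wu^\perp\|^2\le(1-p)\|u^\perp\|^2$ for some $p\in(0,1]$.

Semidefiniteness can be arranged by using $(I+W)/2$, which at worst halves $p$. We use exact gradients, in order to isolate the communication cost that sampling cannot remove.

> **Algorithm 1 (`K-GT-Minimax`).** Choose a *tuning*: $K\ge1$, $\eta_c^x\ge0$ and $\eta_c^y,\gamma^x,\gamma^y>0$. Start from a common point $(x_0,y_0)$ and corrections with $\bar c_0^x=0$, $\bar c_0^y=0$. In round $t=0,1,\dots$:
>
> 1. Set $(x_t^0,y_t^0)=(x_t,y_t)$. For $k=0,\dots,K-1$,
> $$s_t^k=\nabla_xF(x_t^k,y_t^k)+c_t^x,\qquad x_t^{k+1}=x_t^k-\eta_c^xs_t^k,$$
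> $$d_t^k=\nabla_yF(x_t^k,y_t^k)+c_t^y,\qquad y_t^{k+1}=y_t^k+\eta_c^yd_t^k.$$
> Put $s_t=\operatorname{avg}_ks_t^k$ and $d_t=\operatorname{avg}_kd_t^k$.
> 2. $c_{t+1}^x=c_t^x-(I-W)s_t$ and $c_{t+1}^y=c_t^y-(I-W)d_t$.
> 3. $x_{t+1}=W(x_t-\gamma^xs_t)$ and $y_{t+1}=W(y_t+\gamma^yd_t)$.
>
> After $T$ rounds, output $\bar x_t$ for $t$ uniform in $\{0,\dots,T-1\}$.

This is the recursion analyzed in [Li24], written with $\gamma=K\eta_c\eta_s$ in each variable. In this form it is also defined at $\eta_c^x=0$.

As in [DD19], we measure stationarity by the Moreau envelope $\Psi(x)=\min_u\{\Phi(u)+L\|u-x\|^2\}$. With $q^x=s_0^0$ and $q^y=d_0^0$, define
$$\mathscr H_0=\Phi(x_0)-\Phi^*+\frac{\|q^x\|^2}{L}+\frac{\|q^y\|^2}{\mu},\qquad
\mathcal C=\sup\frac{\sum_{t\ge0}\|\nabla\Psi(\bar x_t)\|^2}{L\mathscr H_0}.$$
The supremum is over all instances and initial states, for given $L,\mu,W$ and tuning. Thus $\mathcal C$ is the smallest constant such that $T\ge\mathcal C L\mathscr H_0/\varepsilon^2$ rounds always give $\mathbb E\|\nabla\Psi(x_{\rm out})\|^2\le\varepsilon^2$.

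**Theorem 1 (Acceleration by Local Updates).** There are universal $c_1,c_2>0$ with the following property. Let Assumptions 1–3 hold, and let $K\ge16$ and $\ell=1+\ln K$ satisfy $K^3\ell^4\le10^6p\kappa$. The tuning
$$\eta_c^x=0,\qquad \eta_c^y=\frac1{2L},\qquad \gamma^y=\frac{c_1p}{\ell}K\eta_c^y,\qquad \gamma^x=\frac{c_2\gamma^y}{\kappa}$$
has $\mathcal C\lesssim\kappa\ell/(pK)$. In particular, if $\kappa\ge1/p$, the largest allowed $K$ gives
$$T=O\!\left(\frac{\kappa^{2/3}\log^{7/3}(2\kappa)}{p^{4/3}}\cdot\frac{L\mathscr H_0}{\varepsilon^2}\right).$$

If $\kappa<1/p$, one applies the theorem with $\mu$ replaced by $pL$.

**Theorem 2 (The Exponent Is Optimal).** Let $n$ be even, let $W=J$, and let $\kappa$ exceed a universal constant. Every tuning with
$$\eta_c^yL\le1,\qquad K\eta_c^xL\le1,\qquad K^2\eta_c^x\eta_c^yL^2\le1\tag{2}$$
has
$$\mathcal C\gtrsim\max\left\{\kappa^{2/3},\ \frac{\kappa}{1+K\eta_c^yL}\right\}.$$

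Condition (2) says that a dual step does not overshoot, and that one local phase neither strongly amplifies negative curvature nor rotates by more than a radian. It covers the stepsizes of [Li24] and of Theorem 1, and it places no separate restriction on $K,\gamma^x,\gamma^y$. On the complete graph, therefore,
$$\inf_{\text{tunings satisfying (2)}}\mathcal C=\tilde\Theta(\kappa^{2/3}).$$

Three remarks relate our conventions to those of [Li24].

- *Stationarity.* The proximal point $x'$ of $x$ satisfies $\nabla\Phi(x')=\nabla\Psi(x)$. A guarantee on $\nabla\Phi$ thus needs one final strongly-convex-strongly-concave solve, whose cost is logarithmic in $1/\varepsilon$ (compare [YOLH22]).
- *Initialization.* In [Li24] the initial corrections come from one noisy sample. We allow any zero-mean corrections and charge their error to $\mathscr H_0$. The orbit behind Theorem 2 uses this freedom. With exact corrections $(q^x,q^y)=\nabla f(x_0,y_0)$, and starting at the saddle point of $f+L\|x-x^\circ\|^2$ gives $\mathscr H_0\le4(\Phi(x^\circ)-\Phi^*)$.
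- *Perturbations.* For a fixed instance and horizon, the iterates are continuous in $\eta_c^x$ and Lipschitz in additive gradient errors. The round bound of Theorem 1 therefore persists for sufficiently small $\eta_c^x>0$ and sufficiently large minibatches. We make no claim on sample complexity.

| Algorithm | Rounds | Decentralized | Local updates |
|---|---|---|---|
| SAGDA [YLZL22] | $\kappa^2/\varepsilon^2$ | no | yes |
| DREAM [CYL24] | $\kappa^2/\varepsilon^2$ | yes | no |
| FESS-GDA [SHZS24] | $\kappa/\varepsilon^2$ | no | yes |
| Nested momentum methods [LJJ20] | $\sqrt\kappa/\varepsilon^2$ | no | no |
| `K-GT-Minimax` [Li24] | $\kappa^3/\varepsilon^2$ | yes | yes |
| **`K-GT-Minimax` (this work, tight)** | $\kappa^{2/3}/\varepsilon^2$ | yes | yes |

*Table 1. Leading dependence on $\kappa$ and $\varepsilon$, without logarithms. Each work uses its own initial gap and stationarity convention.*

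## 3 Proof of Main Theorems

Multiplying the objectives and corrections by a constant, and dividing all stepsizes by it, changes neither the iterates nor $\mathcal C$. We therefore **normalize $K\eta_c^y=1$** and write $\gamma=\gamma^x$, $\eta=\gamma^y$.

In the setting of Theorem 1 we then have $L=K/2$. Put
$$\delta=c_1/\ell,\qquad h=\sqrt K/\delta,\qquad\alpha=\eta/h,\qquad\beta=\eta\mu .$$
Then $\eta=\delta p$ and $L\gamma=c_2\beta$. The conditions on $K$ give
$$4\ell\le K,\qquad\mu\lesssim\frac p{K^2\ell^4},\qquad\beta\lesssim\frac{p^2}{K^2},\qquad\frac\beta{\alpha^2}\lesssim\frac1{c_1^3K\ell}.\tag{3}$$
We take $c_1$ small, and then $c_2$ small in terms of $c_1$.

Fix a horizon $T$. For sequences indexed by $t\ge-1$, write $\Delta u_t=u_t-u_{t-1}$ and $\langle u,u'\rangle_T=\sum_{t=0}^T\langle u_t,u_t'\rangle$, with norm $\|\cdot\|_T$. We need four notions.

- The *moving average* and *fluctuation* of a sequence are
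$$\tilde u_t=\sum_{s=-1}^{t-1}\pi_{t,s}u_s,\qquad\hat u_t=u_t-\tilde u_t .$$
Here $\pi_{t,-1}=(1-\alpha)^t$ and $\pi_{t,s}=\alpha(1-\alpha)^{t-1-s}$ for $s\ge0$. We set $\hat u_{-1}=0$.

- The *test points* $z_t^k$ lie on a segment behind the endpoint $y_t^K=y_t+d_t$. With $a=\eta+\frac{K+1}{2K}\le1$, define recursively
$$v_t=\frac{y_t^K-\tilde z_t}{h+a},\qquad z_t^k=y_t^K-\Big(\eta+\frac{K-k}K\Big)v_t,\qquad z_t=\operatorname{avg}_kz_t^k .$$
It follows that
$$z_t=y_t+d_t-av_t,\qquad\hat z_t=hv_t,\qquad\Delta z_t=h\Delta v_t+\eta v_{t-1}.\tag{4}$$

- The *jitter* measures how far a local phase is from uniform motion:
$$e_t^k=d_t^k-v_t,\qquad e_t=d_t-v_t,\qquad\mathcal J_t=\frac1{K^2}\sum_{k=0}^{K-1}(k+1)\|e_t^k\|^2 .$$

- The *linearization error* is the nonnegative, convex, $L$-smooth function $B_t=\operatorname{avg}_kB_t^k$, where
$$B_t^k(z)=F(x_t,y_t^k)+\langle\nabla_yF(x_t,y_t^k),z-y_t^k\rangle-F(x_t,z).$$
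Set $E_{t,s}=\operatorname{avg}_kB_t(z_s^k)$ and $R_t=\sum_{s<t}\p_{t,s}E_{t,s}$. By convexity, $R_t\ge B_t(\tilde z_t)$.

Write $\mathcal J=\sum_{t=0}^T\mathcal J_t$ and $R=\sum_{t=0}^TR_t$. Also put
$$P_t=\operatorname{avg}_k\nabla_yF(x_t,y_t^k),\qquad G_t=\operatorname{avg}_k\nabla_xF(x_t,z_t^k),$$
$$g_t=s_t-c_t^x,\qquad r_t=G_t-g_{t-1}.$$

At $t=-1$ we set $x_{-1}=x_0$, $y_{-1}=y_{-1}^k=z_{-1}^k=y_0$ and $c_{-1}=c_0$. We let $s_{-1},d_{-1},v_{-1},\mathcal J_{-1}$ vanish, and set $g_{-2}=g_{-1}$. Steps 2 and 3 of the algorithm then hold at $t=-1$ too. Moreover,
$$E_{-1,-1}=0,\qquad r_{-1}=q^x,\qquad\hat P_t=\hat d_t-\hat c_t^y-(1-\alpha)^tq^y.\tag{5}$$

The following lemmas are proved in Appendix A. In Lemmas 1–4, constants do not depend on $c_1,c_2$. We begin with a single round.

**Lemma 1.** For all $t\ge0$ and $0\le k<K$:

(a) $\|e_t\|^2\le\ell\mathcal J_t$ and $\|y_t^k-z_t^k-\eta v_t\|^2\le\ell\mathcal J_t$.

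(b) $E_{t,t}\le(\frac12+\frac1h)\|e_t\|^2-\frac14\mathcal J_t+\frac4hR_t$.

(c) $\mu h^2\|v_t\|^2\lesssim R_t+\mathcal J_t$.

Nonconvexity leaves us without a fixed solution to compare against, so we compare each round with the past.

**Lemma 2.** We have
$$\tfrac12R\le(1+\alpha)\sum_{t=0}^TE_{t,t}-\langle\hat P,\hat z\rangle_T+\langle\hat G,\hat x\rangle_T+L\|\hat x\|_T^2$$
and $\|\hat P\|_T^2\lesssim L\big(R+\|e\|_T^2+L\|\hat x\|_T^2\big)$.

The tracking recursions control the two inner products.

**Lemma 3.** With $D_t=\|J\tilde d_t\|$,
$$\begin{aligned}\langle\hat P,\hat z\rangle_T\ge{}&\Big(\frac12-\frac1{2K}-C\delta\Big)\|e\|_T^2-\frac{C\delta}K\|\hat P\|_T^2\\&+\frac\eta{\alpha^2}\Big(\frac12D_{T+1}^2-\|q^y\|\max_{t\le T}D_t-C\|q^y\|^2\Big).\end{aligned}$$

**Lemma 4.** We have $\|z^\perp\|_T+h\|\Delta v\|_T\lesssim\|e\|_T$ and
$$\|r\|_T^2\lesssim L^2(\|\Delta x\|_T^2+\ell\mathcal J)+\|q^x\|^2.$$
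With $\Gamma_t=\|J\tilde G_t\|$,
$$\begin{aligned}\langle\hat G,\hat x\rangle_T\le{}&-\frac\gamma4\|J\hat G\|_T^2\\&+\frac\gamma{\alpha^2}\Big(-\frac12\Gamma_{T+1}^2+2\|q^x\|\max_{t\le T+1}\Gamma_t+C\|q^x\|^2+C\|r\|_T^2\Big).\end{aligned}$$

Together, these estimates show that the primal motion pays for everything else. From here to the end of the proof of Theorem 1, constants may depend on $c_1$ but **not on $c_2$**.

**Lemma 5.** Let $S=\mathscr H_0+c_2\|\Delta x\|_T^2/\gamma$. Then
$$R+\mathcal J+\gamma\|J\hat G\|_T^2+\frac\gamma{\alpha^2}\max_{t\le T+1}\Gamma_t^2\lesssim\frac\beta{\alpha^2}S .$$

**Proof of Theorem 1.** We show that $\|\Delta x\|_T^2/\gamma\lesssim S$. Lemmas 1, 4 and 5, with (3), (4) and $\|\Delta x\|_T^2\le\beta S/L$, give
$$\begin{gathered}R+\ell\mathcal J+\|e\|_T^2+\|z^\perp\|_T^2+h^2\|\Delta v\|_T^2+\|\Delta x\|_T^2\lesssim S/K,\\ \|v\|_T^2\lesssim S/\eta,\qquad\|\Delta z\|_T^2\lesssim S,\qquad\|r\|_T^2\lesssim LS.\end{gathered}\tag{6}$$

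*Primal consensus.* We have $g_{t-1}=G_t-r_t$ and $\|\Delta G_t\|\le L(\|\Delta x_t\|+\|\Delta z_t\|+\|\Delta v_t\|)$. Hence $\|\Delta g\|_{T-1}^2\lesssim L^2S$.

The recursion $s_t^\perp=Ws_{t-1}^\perp+\Delta g_t^\perp$ yields $\|s^\perp\|_{T-1}^2\lesssim L^2S/p^2$. Applying Step 3 on each eigenspace of $W$, and using (3), we get
$$\|x^\perp\|_T^2\le\frac{4\gamma^2}{p^2}\|s^\perp\|_{T-1}^2\lesssim\frac S{K^4},\qquad
\frac{\|\Delta x^\perp\|_T^2}\gamma\le4\gamma\|s^\perp\|_{T-1}^2\lesssim S.\tag{7}$$

*Errors at the averaged point.* Put
$$b_t=B_t(\bar z_t),\qquad\omega_t=\|e_t\|+L\|x_t^\perp\|,\qquad\omega_t'=\|\nabla_xf(\bar x_t,\bar z_t)-\bar g_{t-1}\|.$$
Proposition 2 gives $b_t\le2E_{t,t}+L\|z_t^\perp\|^2$. Smoothness gives $\omega_t'\le\|r_t\|+L(\|x_t^\perp\|+\|z_t^\perp\|+\|v_t\|)$. Since $\gamma L^2/\eta\le\mu L\lesssim1$, Lemma 1(b), (6) and (7) imply
$$\sum_{t=0}^T\big(b_t+\omega_t^2+\gamma\omega_t'^2\big)\lesssim S.\tag{8}$$

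Because $B_t\ge0$ and $\bar P_t=\bar d_t$, every $y\in\mathbb R^{d_y}$ satisfies
$$f(\bar x_t,y)-f(\bar x_t,\bar z_t)\le\langle\bar v_t,y-\bar z_t\rangle+\omega_t\|y-\bar z_t\|+b_t.\tag{9}$$
Apply (9) at the midpoint of $\bar z_t$ and the maximizer of $f(\bar x_t,\cdot)$. Strong concavity gives
$$\operatorname{gap}_t:=\Phi(\bar x_t)-f(\bar x_t,\bar z_t)\le(\|v_t\|+\omega_t)^2/\mu+2b_t.$$
As $h\lesssim1/\mu$, we obtain
$$\sum_{t=0}^T\big(\operatorname{gap}_t+h\|v_t\|^2\big)\lesssim S/\beta.\tag{10}$$

*Descent.* Use $\Delta\bar x_t=-\gamma\bar g_{t-1}$, smoothness in $x$, $L\gamma\le\frac12$, and (9) at time $t-1$. For $t\ge1$,
$$\begin{aligned}f(\bar x_t,\bar z_t)-f(\bar x_{t-1},\bar z_{t-1})\le{}&-\frac{\|\Delta\bar x_t\|^2}{2\gamma}+\gamma\omega_t'^2+\langle\bar v_{t-1},\Delta\bar z_t\rangle\\&+\omega_{t-1}\|\Delta z_t\|+b_{t-1}.\end{aligned}$$
By (4), the inner product is at most $\eta\|v_{t-1}\|^2+\frac h2(\|\bar v_t\|^2-\|\bar v_{t-1}\|^2)$. Summing up to any $T'\le T$ gives
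$$\frac1\gamma\|\Delta\bar x\|_{T'}^2\lesssim S+\operatorname{gap}_{T'}+h\|v_{T'}\|^2 .$$

Let $N=\lceil1/\beta\rceil$. If $T\ge N$, then (10) provides $T'\in(T-N,T]$ for which the right side is $\lesssim S$. If $T<N$, take $T'=0$, for which the left side vanishes.

For the remaining rounds, write $\Delta\bar x_t=-\gamma J(\tilde G_t+\hat G_t-r_t)$. Lemma 5 and (6) give
$$\frac1\gamma\sum_{T'<t\le T}\|\Delta\bar x_t\|^2\lesssim N\gamma\max_{t\le T}\Gamma_t^2+\gamma\|J\hat G\|_T^2+\gamma\|r\|_T^2\lesssim S.$$
Together with (7), this proves $\|\Delta x\|_T^2/\gamma\le CS$. Taking $c_2\le1/(2C)$ yields $S\le2\mathscr H_0$.

*Stationarity.* By Proposition 3, (8) and (10),
$$\sum_{t=0}^T\|\nabla\Psi(\bar x_t)\|^2\lesssim\frac{\|\Delta\bar x\|_T^2}{\gamma^2}+\sum_{t=0}^T\big(\omega_t'^2+L\operatorname{gap}_t\big)\lesssim\frac{\mathscr H_0}\gamma .$$
Since $T$ is arbitrary, $\mathcal C\lesssim1/(L\gamma)=2\kappa\ell/(c_1c_2pK)$. ∎

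For the lower bound, put $\tau=K\eta_c^x$. After normalization, (2) reads $L\le K$, $\tau L\le1$ and $\tau L^2\le1$. Quadratic instances give the first restrictions.

**Lemma 6.** There are universal $L_0,\mu_0>0$ such that the following hold in the setting of Theorem 2.

(a) $\mathcal C\ge1/(L\gamma)$. If $L\ge L_0$, then also $\mathcal C\gtrsim L$.

(b) If $\mathcal C<\infty$ and $\mu\le\mu_0$, then $L\gamma\lesssim\eta\mu$ and $\eta\lesssim1+1/L$.

The decisive instance is nonlinear.

**Lemma 7.** For every $\eta_0$ there are $L_1,c_3>0$ such that, in the setting of Theorem 2,
$$\eta\le\eta_0,\quad L\ge L_1,\quad\mu\le c_3\min\{1,\gamma L^2\}^2\quad\Longrightarrow\quad\mathcal C=\infty.$$

**Proof of Theorem 2.** Assume $\mathcal C<\infty$. Let $\eta_0$ be the bound on $\eta$ that Lemma 6(b) gives for $L\ge1$, and take $L_1,c_3$ from Lemma 7.

If $\mu>\min\{\mu_0,c_3\}$, then $L\gtrsim\kappa$, and Lemma 6(a) gives $\mathcal C\gtrsim\kappa$.

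Otherwise Lemma 6 gives $\mathcal C\ge1/(L\gamma)\gtrsim\kappa/(1+L)$. This finishes the proof unless $L\ge\max\{1,L_1\}$. In that case $L\gamma\lesssim\mu$, and Lemma 7 forces $\gamma^2L^4\lesssim\mu$. Multiplying these bounds gives $(L\gamma)^3\lesssim\mu^2/L^2=\kappa^{-2}$. Hence $\mathcal C\gtrsim\kappa^{2/3}$. ∎

## 4 Conclusion

Local updates do accelerate gradient tracking on heterogeneous NC-SC problems. For `K-GT-Minimax` they lower the exponent of $\kappa$ to exactly $2/3$. Reaching the exponent $1/2$ of nested momentum methods requires changing the recursion, varying the tuning over time, or leaving the range (2). We have not shown that the logarithms or the dependence on $p$ in Theorem 1 are necessary.

## Appendix A: Deferred Auxiliary Proofs

### A.1 Proof of Lemma 1

We drop the index $t$.

(a) We have $y^k=z^k+\eta v-\frac1K\sum_{j\ge k}e^j$. By Cauchy–Schwarz,
$$\Big\|\frac1K\sum_{j\ge k}e^j\Big\|^2\le\mathcal J_t\sum_{j<K}\frac1{j+1}\le\ell\mathcal J_t.$$
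The case $k=0$ bounds $e$.

(b) Let $\phi=F(x,\cdot)+\langle c^y,\cdot\rangle$, so that $\nabla\phi(y^j)=d^j$. Let $y'=y^K-v/K$. Since $y^{j+1}-v/K=y^j+e^j/K$ and $L=K/2$, smoothness and concavity give, respectively,
$$\phi(y^{j+1}-v/K)-\phi(y^j)\ge\tfrac1K\big(\langle d^j,e^j\rangle-\tfrac14\|e^j\|^2\big),$$
$$\phi(y^j)-\phi(y^j-v/K)\ge\tfrac1K\langle d^j,v\rangle .$$
Chaining these from $y^k$ to $y'$ yields
$$B^k(y')\le\frac1K\sum_{j=k}^{K-1}\Big(\langle e^k,e^j\rangle-\tfrac34\|e^j\|^2+\langle d^k-d^j,v\rangle\Big).$$

Now $y'-\tilde z=h'v$ with $h'=h+a-1/K\ge h$. Therefore
$$h'\langle d^k-d^j,v\rangle=B^j(\tilde z)-B^j(y')-B^k(\tilde z)+B^k(y')\le B^j(\tilde z)+B^k(y').$$
Average over $k$, using $\sum_{k\le j}\langle e^k,e^j\rangle=\frac12\|Ke\|^2+\frac12\sum_j\|e^j\|^2$. This gives
$$B(y')\le\tfrac12\|e\|^2-\tfrac14\mathcal J_t+\tfrac1h\big(B(\tilde z)+B(y')\big).$$
In particular $B(y')\le\|e\|^2+B(\tilde z)$, which we substitute on the right.

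Finally, each $z^k$ is a convex combination of $y'$ and $\tilde z$, with weight at most $2/h$ on $\tilde z$. So $E_{t,t}\le B(y')+\frac2hB(\tilde z)$, and (b) follows.

(c) Strong concavity gives $R_t\ge\frac\mu2\operatorname{avg}_k\|y^k-\tilde z\|^2$. By (a), $\|y^k-\tilde z\|\ge(h-1)\|v\|-\sqrt{\ell\mathcal J_t}$. Now use $\mu\ell\lesssim1$. ∎

### A.2 Proof of Lemma 2

Let $u_t=(x_t,z_t,G_t,P_t)$ and define the quadratic form
$$Q(x,z,G,P)=\langle G,x\rangle-\langle P,z\rangle+L\|x\|^2.$$
The function $B_t+F(x_t,\cdot)$ is affine with slope $P_t$. Smoothness gives
$$\operatorname{avg}_k\big[F(x_t,z_t^k)-F(x_s,z_t^k)\big]\le\langle G_t,x_t-x_s\rangle+\tfrac L2\|x_t-x_s\|^2.$$
Adding the same bound with $s$ and $t$ exchanged, we obtain
$$E_{t,s}+E_{s,t}-E_{t,t}-E_{s,s}\le Q(u_t-u_s).$$

Insert this in Proposition 1(b) and discard nonnegative terms other than those of $R$. For $s\ge0$, the total weight of $E_{s,s}$ is
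$$1+\sum_{t=s+1}^T\pi_{t,s}+\pi_{T+1,s}/\alpha=2.$$
Hence $R\le2\sum_tE_{t,t}+(2-\alpha)\sum_tQ(\hat u_t)$. Dividing by $2-\alpha$ proves the first claim.

Next, $\nabla B_t(z)=P_t-\nabla_yF(x_t,z)$. Evaluating at $z_s^k$ and using Proposition 2 gives
$$\|P_t-P_s\|^2\le6L(E_{t,s}+E_{s,s})+3L^2\|x_t-x_s\|^2.$$
Sum with weights $\pi_{t,s}$ and apply Jensen's inequality. Proposition 1(b) gives $\sum_{t,s}\pi_{t,s}\|x_t-x_s\|^2\le2\|\hat x\|_T^2$. Lemma 1(b) gives $\sum_tE_{t,t}\le\|e\|_T^2+R$. The second claim follows. ∎

### A.3 Proof of Lemma 3

We project onto each eigenspace of $W$ and add the results. Write $q=q^y$. By (4),
$$hv=\hat z=\hat y+\hat d-a\hat v.\tag{11}$$
We repeatedly use $1/h\le\delta$, $1/(\delta h^2)=\delta/K$ and $1/(\delta\alpha)\le h/\alpha=\eta/\alpha^2$.

*The consensus space.* Here $c^y=0$ and $\Delta y_t=\eta d_{t-1}$, so $\hat y=h\tilde d$. Put $\nu=v-\tilde d$. Then (11) becomes $h\nu=\hat d-a\hat v$.

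By Proposition 1(a), $\|\hat v\|_T\le\|\hat d\|_T+2\|\nu\|_T$. Consequently
$$h\|\nu\|_T\le4\|\hat d\|_T,\qquad\|\hat v\|_T\le(1+8/h)\|\hat d\|_T.$$
Telescoping with $\tilde d_{t+1}=\tilde d_t+\alpha\hat d_t$ gives
$$\langle\hat d,\hat z\rangle_T\ge\frac h{2\alpha}D_{T+1}^2+\Big(1-a-\frac\eta2-\frac8h\Big)\|\hat d\|_T^2 .$$
The last term of (5) costs at most
$$\sum_{t=0}^T(1-\alpha)^t\langle q,h\tilde d_t+h\nu_t\rangle\le\frac h\alpha\|q\|\max_{t\le T}D_t+\delta\|\hat d\|_T^2+\frac{4\|q\|^2}{\delta\alpha}.$$
Since $e=\hat d-\nu$, the claimed bound holds on this space.

*The other eigenspaces.* Let the eigenvalue be $w\in[0,1-p/2]$. Put $\theta=\eta/(1-w)\le2\delta$, $u=-\hat c^y$ and $P'=\hat d+u$. Then $\hat y_0=u_0=0$ and
$$\hat y_{t+1}=w(\hat y_t+\eta\hat d_t),\qquad u_{t+1}=u_t+(1-w)\hat d_t.$$
The first recursion gives $\|\hat y\|_{T+1}\le\theta\|\hat d\|_T$ and $\|\hat y_{T+1}\|^2\le(1-w)\theta^2\|\hat d\|_T^2$. Summation by parts gives
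$$\langle u,\hat d\rangle_T=\frac{\|u_{T+1}\|^2}{2(1-w)}-\frac{1-w}2\|\hat d\|_T^2,$$
$$\langle u,\hat y\rangle_T=w\theta\langle u,\hat d\rangle_T-\frac{\langle u_{T+1},\hat y_{T+1}\rangle}{1-w}+\sum_{t=0}^T\langle\hat d_t,\hat y_{t+1}\rangle .$$
Completing the square in $u_{T+1}$, we get $\langle P',\hat y+\hat d\rangle_T\ge(\frac12-3\theta)\|\hat d\|_T^2$.

By (11), $\|\hat z\|_T=h\|v\|_T\le4\|\hat d\|_T$. Therefore
$$\langle\hat P,\hat z\rangle_T\ge\Big(\frac12-6\delta\Big)\|\hat d\|_T^2-\Big(\frac8h\|P'\|_T+\frac{4\|q\|}{\sqrt\alpha}\Big)\|\hat d\|_T .$$
Also $u=(h/\theta)\tilde d$ and $e=\hat d+\tilde d-v$, so
$$\|e\|_T\le(1+5/h)\|\hat d\|_T+\|P'\|_T/h.$$
Apply Young's inequality with parameter $\delta$ to both displays. The bound $\|P'\|_T^2\le2\|\hat P\|_T^2+2\|q\|^2/\alpha$ then completes the proof. ∎

### A.4 Proof of Lemma 4

Step 3 of the algorithm gives $\|y^\perp\|_T\le\|d^\perp\|_T$. By (11), $h\|v^\perp\|_T\le4\|d^\perp\|_T+2\|v^\perp\|_T$. Since $d=e+v$, each of $d^\perp,v^\perp,y^\perp,z^\perp$ has norm $\lesssim\|e\|_T$.

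Comparing the two expressions for $\Delta z$ from (4) gives
$$(h+a-1)\Delta v_t=\Delta e_t+\eta\bar e_{t-1}-\eta v_{t-1}^\perp+\Delta y_t^\perp.$$
Hence $h\|\Delta v\|_T\lesssim\|e\|_T$.

By (4) and Lemma 1(a),
$$\|z_t^k-y_{t-1}^k\|\le(h+1)\|\Delta v_t\|+\sqrt{\ell\mathcal J_{t-1}}.$$
For $t\ge1$ we have $g_{t-1}=\operatorname{avg}_k\nabla_xF(x_{t-1},y_{t-1}^k)$. For $t=0$ the two sides differ by $q^x$. Smoothness now gives the bound on $r$.

*The consensus space.* Here $\Delta x_t=-\gamma(G_t-r_t)$ and $\tilde G_0=q^x$. Thus
$$\alpha\hat x_t=-\gamma\big(\tilde G_{t+1}-(1-\alpha)^{t+1}q^x-r_t'\big),\qquad r_t'=\sum_{s=0}^t\pi_{t+1,s}r_s,$$
and $\|r'\|_T\le\|r\|_T$. Pair this with $\alpha\hat G_t=\tilde G_{t+1}-\tilde G_t$ and sum, using summation by parts on the $q^x$ term:
$$\begin{aligned}\frac{\alpha^2}\gamma\langle\hat G,\hat x\rangle_T\le{}&-\frac12\Gamma_{T+1}^2+\frac12\|q^x\|^2-\frac{\alpha^2}2\|\hat G\|_T^2\\&+\alpha\|\hat G\|_T\|r\|_T+2\|q^x\|\max_{t\le T+1}\Gamma_t.\end{aligned}$$
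Young's inequality gives the required form.

*The other eigenspaces.* If $w=0$, then $\hat x=0$. Otherwise, eliminating $s$ and $c^x$ from Steps 2 and 3 gives
$$-w\gamma\hat g_{t-1}=\hat x_t-w^2\hat x_{t-1}+(1-w)^2\sum_{s<t}\hat x_s.$$
Pair this with $\hat x_t$ and sum. We have $\sum_{s<t\le T}\langle\hat x_s,\hat x_t\rangle\ge-\frac12\|\hat x\|_T^2$ and $1-w^2-\frac12(1-w)^2\ge wp$. Hence
$$\sum_{t=0}^T\langle\hat g_{t-1},\hat x_t\rangle\le-\frac p\gamma\|\hat x\|_T^2.$$
Since $\hat G_t=\hat g_{t-1}+\hat r_t$ and $\alpha\le p$,
$$\langle\hat G,\hat x\rangle_T\le\frac\gamma{4p}\|\hat r\|_T^2\lesssim\frac\gamma{\alpha^2}\big(\|r\|_T^2+\|q^x\|^2\big).\qquad∎$$

### A.5 Proof of Lemma 5

Substitute Lemmas 1(b), 3 and 4, and the bound on $\hat P$, into the first inequality of Lemma 2. The two terms $\frac12\|e\|_T^2$ cancel. Using $\|e\|_T^2\le\ell\mathcal J$ and $\|\hat x\|_T\le\|\Delta x\|_T/\alpha$, we obtain
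$$\begin{aligned}&\Big(\frac12-C\delta\Big)R+\Big(\frac14-\frac\ell{2K}-Cc_1-\frac{C\gamma L^2\ell}{\alpha^2}\Big)\mathcal J+\frac\gamma4\|J\hat G\|_T^2+\frac{\eta D_{T+1}^2+\gamma\Gamma_{T+1}^2}{2\alpha^2}\\&\qquad\le\frac C{\alpha^2}\Big(L\|\Delta x\|_T^2+\eta\|q^y\|^2+\gamma\|q^x\|^2+\eta\|q^y\|\max_{t\le T+1}D_t+\gamma\|q^x\|\max_{t\le T+1}\Gamma_t\Big).\end{aligned}$$

By (3), $\ell/(2K)\le\frac18$ and $\gamma L^2\ell/\alpha^2\lesssim c_2/c_1^3$. So the coefficients of $R$ and $\mathcal J$ are at least $\frac1{16}$.

The first three terms in the right-hand bracket sum to at most $2\beta S$. The inequality also holds at every earlier horizon, and $S$ is nondecreasing in $T$. Take the maximum over horizons and use Young's inequality, noting that $D_0=0$ and $\Gamma_0\le\|q^x\|$. This gives $\eta\max D_t^2+\gamma\max\Gamma_t^2\lesssim\beta S$. Substituting back proves the lemma. ∎

### A.6 Proof of Lemma 6

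In this subsection and the next, symbols other than $K,L,\mu,\kappa,\gamma,\eta,\tau$ are local.

(a) Give half of the clients each of the scalar functions
$$f_\pm=\tfrac a2x^2\pm Bxy-\tfrac M2y^2,\qquad M=L/2.$$
Start at $(1,0)$ with exact corrections, and let $a\downarrow0$. Then $\mathscr H_0\sim a/2$ and $\nabla\Psi(x)\sim ax$.

For $B=0$ we have $x_{t+1}=(1-\gamma a+O(a^2))x_t$. This gives $\mathcal C\ge1/(L\gamma)$.

Now take $B=L/4$. By symmetry, the clients have equal primal iterates and opposite dual iterates, and $y_t=0$. For a client holding $f_+$, put $E=B(c^y+Bx)/M$ and $Y^k=By^k$. Then $Y^0=0$ and
$$Y^{k+1}=Y^k+\tfrac MK\big(E+\tfrac{B^2}M(x^k-x)-Y^k\big),\qquad|x^k-x|\le\tau\big(|ax|+\max_j|Y^j|\big).$$
Since $M\le K$ and $\tau B^2/M\le1/L$, for large $L$ we get
$$Y^k=\big(1-(1-M/K)^k\big)E+O\big((|ax|+|E|)/L\big).$$
Thus the averaged primal gradient is $g=\alpha_1ax+\alpha_2E$, and $Y^K=\alpha_3ax+\alpha_4E$. Here $\alpha_3=O(1/L)$, and the other three coefficients are $1+O(1/L)$.

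One round maps $(x,E)$ to $\big(x-\gamma g,\ E-(Y^K+\gamma B^2g)/M\big)$. From its trace and determinant, as $a\downarrow0$, one eigenvalue satisfies
$$1-\zeta_1\asymp\frac{\gamma a}{1+\gamma B^2},$$
and the other, $\zeta_2$, tends to a limit below $1$. Starting from $(1,0)$, we have $x_t=(1+O(a))\zeta_1^t+O(a)\zeta_2^t$. So $\sum_tx_t^2\gtrsim1/(1-\zeta_1)$, and
$$\mathcal C\gtrsim\frac{1+\gamma B^2}{L\gamma}\gtrsim L.$$

(b) Give every client $\frac a2x^2+bxy-\frac m2y^2$, with $b\ne0$ and $a+b^2/m>0$. Use zero corrections. One round multiplies $(x,y)$ by $I-\operatorname{diag}(\gamma,\eta)N'$, where
$$N'=\operatorname{avg}_kN\big(I-\operatorname{diag}(\tau,1)N/K\big)^k,\qquad N=\begin{pmatrix}a&b\\-b&m\end{pmatrix}.$$
Suppose $\tau|a|$, $m$ and $\tau b^2$ are at most a small constant $\delta$. Expanding the powers gives
$$N'_{11}=a+O(\delta|a|+b^2),\qquad N'_{22}=m+O(\delta m+\tau b^2),\qquad N'_{12}=b(1+O(\delta)).$$

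If $\mathcal C<\infty$, then $x_t\to0$ from every start. Since $N'_{12}\ne0$, also $y_t\to0$. The round map therefore has trace in $(-2,2)$, that is,
$$0<\gamma N'_{11}+\eta N'_{22}<4.$$
Take $a=-\delta L$, $m=\mu$ and $b^2=2\delta L\mu$, with $\mu_0=\delta/2$. The left inequality gives $L\gamma\lesssim\eta\mu$. Next take $a=0$, $m=\delta\min\{1,L\}\ge\mu$ and $b\downarrow0$. The right inequality gives $\eta\lesssim1+1/L$. ∎

### A.7 Proof of Lemma 7

Identify $\mathbb R^2$ with $\mathbb C$. We build a rotation-invariant instance with $x\in\mathbb C$ and dual variable $(u,y)\in\mathbb C^2$, together with a state that one round merely rotates.

*Parameters.* Let $\delta>0$ be a small universal constant. Constants in $O(\cdot)$ do not depend on it. Put
$$\lambda=\frac\tau\gamma,\qquad B^2=\frac\delta2\min\Big\{L^2,\frac1\gamma\Big\},\qquad\rho=(\gamma+\tau)B^2\le\delta,$$
$$\omega=\frac{\delta\rho}{1+\lambda+1/\eta},\qquad\zeta=e^{i\omega}.$$
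Both $(1+\lambda)\omega$ and $\omega/\eta$ are at most $\delta\rho$. For $\theta$ in the rectangle $|\operatorname{Re}\theta|\le2$, $0.01\le\operatorname{Im}\theta\le2$, define $b,m>0$ and two scales by
$$\gamma\eta b^2=\omega^2(1+\rho\operatorname{Re}\theta),\qquad\eta m=\rho\omega\operatorname{Im}\theta,$$
$$u_*=\frac{\eta b}{\zeta-1},\qquad y_*=B\omega(1+\lambda).$$

*The instance.* Let $\chi\ge0$ be a smooth cutoff that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. With $\sigma=e^{-i\pi/4}$, set
$$H(U,Y)=\tfrac12|Y|^2+\tfrac{99}2\chi(|U|)\chi(|Y|)\langle\sigma U,Y\rangle^2+\psi(Y).$$
Here $\psi$ is a fixed smooth radial convex function with bounded Hessian that vanishes for $|Y|\le2$. We choose its Hessian large enough on $3\le|Y|\le4$ that $\nabla^2_{YY}H\succeq I$ everywhere. The full Hessian of $H$ is $O(1)$.

Give half of the clients each of
$$f_\pm(x,u,y)=b\langle x,u\rangle-\tfrac m2|u|^2\pm B\langle x,y\rangle-y_*^2H(u/u_*,y/y_*).$$
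The stiff direction of $y$ thus turns with $u$.

We check the assumptions. First,
$$\nu^2:=y_*^2/|u_*|^2\asymp\rho\omega^2(1+\lambda)/\eta=O(\delta m).$$
In a direction $(u',y')$, the negative dual Hessian is therefore at least
$$(m-C\nu^2)|u'|^2-C\nu|u'||y'|+|y'|^2\ge\tfrac m2\big(|u'|^2+|y'|^2\big).$$
Next,
$$m=\frac{\delta\rho^2\operatorname{Im}\theta}{1+\eta(1+\lambda)}\ge\frac{\delta^3\min\{1,\gamma L^2\}^2}{400(1+\eta_0)},$$
so $m/2\ge\mu$ for a suitable $c_3$. Since $b\le B\le L/4$ and $m,\nu\le1$, both functions are $L$-smooth once $L\ge L_1$. Finally $H\ge0=H(U,0)$, so $\Phi(x)=b^2|x|^2/(2m)$.

*The orbit equations.* Start a round at $(x,u,y)=(1,u_*U^0,0)$. Let the corrections vanish for $x$ and $u$, and equal $\pm(-B+y_*E)$ for $y$. Because $H$ is even in $Y$, the local iterates have the form $(x^k,u_*U^k,\pm y_*Y^k)$.

Write the primal gradients as $(1-\zeta)(1+\xi^k)/\gamma$. As long as $|U^k|,|Y^k|\le2$, the round multiplies the whole state by $\zeta$ if the following four conditions hold:
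$$x^k=1+\frac{\lambda(\zeta-1)}K\sum_{j<k}(1+\xi^j),\qquad\operatorname{avg}_k\xi^k=0;\tag{12}$$
$$\begin{gathered}Y^{k+1}=Y^k+\frac1K\Big(E+\frac{x^k-1}{\omega(1+\lambda)}-Y^k-99\langle\sigma U^k,Y^k\rangle\sigma U^k\Big),\\ Y^0=0,\qquad Y^K=\frac{\zeta-1}{\omega(1+\lambda)}-(\zeta-1)E;\end{gathered}\tag{13}$$
$$U^k=\operatorname{avg}_jw^j+\frac{\zeta-1}{\eta K}\sum_{j<k}w^j,\qquad w^j:=\frac1b\nabla_uf_+(x^j,u_*U^j,y_*Y^j);\tag{14}$$
$$\xi^k=\frac{\gamma(bu_*U^k+By_*Y^k)}{1-\zeta}-1.\tag{15}$$

We solve them with Brouwer's theorem. Consider the compact convex set of $(\theta,\xi,U)$ with $\theta$ in the rectangle, $\operatorname{avg}_k\xi^k=0$, $|\xi^k|\le4\rho$ and $|U^k-1|\le3\rho$. Given such a triple, define $x^k$ by (12).

*Solving (13).* Put $\vartheta=\lambda/(1+\lambda)$. Up to coefficient errors $O(\delta)$, (13) is the Euler scheme for the linear boundary problem
$$Y'=E+i\vartheta s-Y-99\langle\sigma,Y\rangle\sigma,\qquad Y(0)=0,\quad Y(1)=i(1-\vartheta).$$
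This splits along $\sigma$ and $i\sigma$ into scalar problems of stiffness $\varsigma=100$ and $\varsigma=1$. The scalar problem $Z'=E_0+\vartheta s-\varsigma Z$, $Z(0)=0$, $Z(1)=1-\vartheta$ determines $E_0$ uniquely, and its solution is
$$Z_\varsigma(s)=\frac{\vartheta s}\varsigma+\Big(1-\vartheta-\frac\vartheta\varsigma\Big)\frac{1-e^{-\varsigma s}}{1-e^{-\varsigma}}\in[-1,1].$$

The integral $\int_0^1(Z_{100}-Z_1)$ is affine in $\vartheta$. It exceeds $0.40$ at $\vartheta=0$ and $0.07$ at $\vartheta=1$. Since $Y=iZ_1+(Z_{100}-Z_1)\langle\sigma,i\rangle\sigma$, we get $\operatorname{Re}\int_0^1Y\le-0.035$.

For small $\delta$ and large $K\ge L\ge L_1$, the linear system (13) therefore has a unique solution, continuous in the triple, with
$$|Y^k|\le1.5,\qquad\operatorname{Re}\operatorname{avg}_kY^k\le-0.03.\tag{16}$$
This outward force on $x$ is what offsets the damping.

*The fixed point.* We have $|x^j-1|=O(\delta\rho)$ and $\nu^2=O(\delta m)$. Hence
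$$w^j=x^j-\frac{\eta m}{\zeta-1}\big(U^j+O(\delta)\big)=1+i\rho\operatorname{Im}\theta+O(\delta\rho).$$
Let $U_{\rm new}^k$ be the right side of (14). Since $\omega/\eta\le\delta\rho$, it has the same expansion.

Let $\Xi^k$ be the right side of (15), evaluated at $U_{\rm new}^k$. We have
$$\frac{\gamma bu_*}{1-\zeta}=(1+\rho\operatorname{Re}\theta)(1+O(\omega)),\qquad\frac{\gamma By_*}{1-\zeta}=i\rho(1+O(\omega)).$$
Therefore $\Xi^k=\rho(\theta+iY^k+O(\delta))$. Define
$$\xi_{\rm new}^k=\Xi^k-\operatorname{avg}_j\Xi^j,\qquad\theta_{\rm new}=\theta-\frac1\rho\operatorname{avg}_j\Xi^j=-i\operatorname{avg}_jY^j+O(\delta).$$
By (16), this continuous map sends the set into itself. At a fixed point $\operatorname{avg}_j\Xi^j=0$, so (12)–(15) all hold.

By rotation invariance, $x_t=\zeta^t$ for every $t$. Then $\|\nabla\Psi(x_t)\|$ is a positive constant while $\mathscr H_0$ is finite, so $\mathcal C=\infty$. ∎

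## Appendix B: Toolbox Lemmas

**Proposition 1.** Let $(u_t)_{t\ge-1}$ be any sequence.

(a) We have $\tilde u_{t+1}=\tilde u_t+\alpha\hat u_t$ and $\hat u_t=(1-\alpha)\hat u_{t-1}+\Delta u_t$. Moreover,
$$\|\hat u\|_T\le\|\Delta u\|_T/\alpha,\qquad\|\tilde u\|_T\le\|u\|_T+\|u_{-1}\|/\sqrt\alpha.$$
On sequences with $u_{-1}=0$, both operations are convolutions. They commute with each other and with constant-coefficient linear recursions.

(b) For every quadratic form $Q$,
$$(2-\alpha)\sum_{t=0}^TQ(\hat u_t)=\sum_{t=0}^T\sum_{s<t}\pi_{t,s}Q(u_t-u_s)+\frac1{2\alpha}\sum_{s,s'\le T}\pi_{T+1,s}\pi_{T+1,s'}Q(u_s-u_{s'}).$$

*Proof.* Part (a) follows from the definitions and Young's convolution inequality. For (b), let
$$V_t=\sum_s\pi_{t,s}Q(u_s-\tilde u_t)=\tfrac12\sum_{s,s'}\pi_{t,s}\pi_{t,s'}Q(u_s-u_{s'}).$$
Then $V_0=0$ and $V_{t+1}=(1-\alpha)(V_t+\alpha Q(\hat u_t))$. Also $\sum_s\pi_{t,s}Q(u_t-u_s)=Q(\hat u_t)+V_t$. Summing $(V_{t+1}-V_t)/\alpha$ gives the identity. ∎

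**Proposition 2.** If $B\ge0$ is $L$-smooth, then $\|\nabla B\|^2\le2LB$ and $B(z')\le2B(z)+L\|z'-z\|^2$.

*Proof.* Minimizing the quadratic upper bound on $B$ gives the first claim. Substituting it into that upper bound gives the second. ∎

**Proposition 3.** For all $(x,y)$,
$$\|\nabla\Psi(x)\|^2\le8L\big(\Phi(x)-f(x,y)\big)+4\|\nabla_xf(x,y)\|^2.$$

*Proof.* The function $\Phi+L\|\cdot-x\|^2$ is $L$-strongly convex, and its minimizer $x'$ satisfies $\nabla\Psi(x)=2L(x-x')$. Hence $\|\nabla\Psi(x)\|^2\le8L(\Phi(x)-\Psi(x))$. Since $\Phi\ge f(\cdot,y)$, smoothness gives $\Psi(x)\ge f(x,y)-\|\nabla_xf(x,y)\|^2/(2L)$. ∎
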